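# Cue timescale selects between near-optimal patterning and collapse in a strongly aggregating chemotactic game

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chemotactic cells that modulate their own cue can be viewed as players learning a Nash equilibrium of a mean field game. When aggregation is rewarded there are many equilibria, and simulations have suggested that slower cue modulation selects more efficient ones. We determine rigorously which equilibrium the dynamics of Kato and Kobayashi select in an ordered limit: a large environment, a strong incentive, widely separated timescales, and finally a small time step and small cue diffusion. We treat single-peaked rewards satisfying a mild shape condition, with randomly perturbed initial density and cue. The environments include two-dimensional periodic lattices and binary trees seeded at their dead ends. Under fast modulation, the population divides into exactly $\lfloor 1/x_*\rfloor$ asymptotically equal aggregates, where $x_*$ is the most rewarding density. Under slow modulation, it collapses onto one vertex with high probability. Both patterns are linearly stable, and both are exact Nash equilibria when the cue does not diffuse. For the reward used in the simulations, they attain respectively $96.6\%$ and about $10^{-9}$ of an upper bound on the social optimum. In this regime the timescale ratio alone decides between near-optimality and near-total loss, and fast modulation is the efficient choice.

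## I. Introduction

Cells that gather into aggregates gain protection and share metabolic work, but an overcrowded aggregate loses these benefits. A population does best when it divides into groups of an intermediate size. Individual interest does not enforce such a division, because a solitary cell gains by joining even an overcrowded group [1].

Mean field games make this conflict quantitative for chemotaxis [2,3]. Kato and Kobayashi [3] derived coupled dynamics of movement and cue modulation, and proved that nearly stationary states are approximate Nash equilibria when cue diffusion is small. They asked how close these dynamics come to the population-level optimum, and how the answer depends on the relative speed of modulation and movement. Their simulations on a tree with 46 vertices produced many equilibria and favored slow modulation.

Two difficulties stand in the way of a theoretical answer. First, one must identify the limit among many stable equilibria. Relative learning rates are known to affect mean field learning [4]. However, convergence proofs typically use contraction [5,6], special structure in the game [7], or initial data close to equilibrium [8]. We know of no result that identifies the aggregated pattern selected from dispersed initial data.

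Second, the route to that pattern is a long coarsening process. Related lattice models of aggregation are discrete backward diffusions [9]. Their analysis has given bounds on coarsening rates [10,11], notably through the negative Sobolev norms of Kohn and Otto [12]. Models that repeatedly remove the smallest cluster are also classical [13], as is the idea that coarsening can stop at a stability boundary [14]. Efficiency requires finer information: whether *all* surviving aggregates reach the preferred size together.

Here we solve the selection problem for the dynamics of Ref. [3] at strong incentives and widely separated timescales, with small time step and cue diffusion. On large planar periodic lattices, and on trees seeded at their dead ends, fast modulation produces equal aggregates of nearly optimal size from almost every nearly uniform density. On any large connected graph, slow modulation from a randomly perturbed cue produces a single overcrowded aggregate with high probability. The main tool is a sharp energy inequality showing that coarsening equalizes the surviving aggregates.

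## II. Model

### A. Coupled dynamics of movement and cue modulation

Agents occupy a connected graph with vertex set $\mathcal S$, $n=|\mathcal S|$ vertices and Laplacian $L$. Their density $\mu$ is a probability vector, their intrinsic policy is $p=I-\varepsilon L$, and the reward at $s$ is $Af(\mu(s))$. We fix $\gamma\in(0,1)$ and $\beta>0$. The dynamics of the density and the cue $Z$ are [3]

$$
\begin{aligned}
\mu_{t+1}&=\mu_t\,\pi[Z_t],\qquad \pi[Z](s'|s)\propto p(s'|s)e^{\gamma Z(s')},\\
Z_{t+1}&=Z_t+\alpha\mu_t\left[\beta Af(\mu_t)+\ln(pe^{\gamma Z_t})-Z_t\right]-DLZ_t .
\end{aligned}\tag{1}
$$

Scalar functions and products of vectors act componentwise. Stability always refers to mass-conserving perturbations.

**Assumption 1 (Reward).** The function $f\in C^1([0,1])$ satisfies $f(0)=0<f(1)$, with $f'>0$ on $(0,x_*)$ and $f'\le0$ on $[x_*,1]$. For some $a\ge1$, $f'(x)/x^{a-1}$ has a finite positive limit as $x\to0$. For an integer $m\ge2$, we have $1/(m+1)<x_*<1/m$ and

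$$
f\!\left(\frac{1-x}{m}\right)>f(x)\qquad\text{for }0\le x<\frac1{m+1}.\tag{2}
$$

Condition (2) excludes a very abrupt fall just beyond the peak. The reward simulated in Ref. [3] satisfies Assumption 1 with $m=15$ (Supplement C).

### B. Equilibrium patterns and their efficiency

An agent facing a density $\mu$ maximizes

$$
\mathcal J[\pi;\mu]=\mathbb E\sum_{t\ge0}\gamma^t\left[Af(\mu(s_t))-\frac1\beta\ln\frac{\pi(s_{t+1}|s_t)}{p(s_{t+1}|s_t)}\right],\qquad s_0\sim\mu .
$$

A pair $(\pi,\mu)$ is a Nash equilibrium if $\mu\pi=\mu$ and $\pi$ maximizes $\mathcal J[\,\cdot\,;\mu]$. We measure the efficiency of a stationary pair by

$$
W=\frac{(1-\gamma)\mathcal J[\pi;\mu]}{Af(x_*)}.
$$

The expected control cost is nonnegative, so even a central planner has $W\le1$.

### C. Environments and initial states

Let $G$ be the Green function of the graph, that is, the pseudoinverse of $L$.

**Assumption 2 (Environment).** We consider a sequence of connected graphs with degrees at most $\Delta$, each with a seeding set $\mathcal S_0\subseteq\mathcal S$. The diagonal $G(s,s)=g$ is constant on $\mathcal S_0$, and $g\to\infty$ along the sequence. For a fixed $b_0>0$, the entries of $G$ on $\mathcal S_0\times\mathcal S_0$ are at least $-b_0$, and their average is at most $b_0$.

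This holds for the lattices $(\mathbb Z/\ell\mathbb Z)^2$ with $\mathcal S_0=\mathcal S$. It also holds for trees of the type used in Ref. [3], of increasing depth, with $\mathcal S_0$ the set of dead ends (Supplement C).

We fix $C_0>1$ and call a density *admissible* if its support is $\mathcal S_0$ and its entries are at most $C_0/|\mathcal S_0|$.

**Assumption 3 (Initial state).** The density $\mu_0$ is admissible, and its law is absolutely continuous on the simplex over $\mathcal S_0$. The values $Z_0(s)$ are independent and share a fixed, bounded, compactly supported probability density on $[0,\infty)$.

Both perturbations may have arbitrarily small fixed amplitude.

### D. Continuous-time limits

Set

$$
u=\gamma Z,\qquad \theta=\frac{\gamma\beta A}{1-\gamma},\qquad \kappa=\frac{(1-\gamma)\alpha}{\varepsilon}.
$$

Thus $\theta$ measures the incentive, and $\kappa$ measures the speed of modulation relative to movement. Let $Q(u)$ be the Markov generator with rate $e^{u_{s'}-u_s}$ from $s$ to each neighbor $s'$. As $\varepsilon,D/\alpha\to0$, and with $x$ denoting the density, Eq. (1) becomes

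$$
\dot x=xQ(u),\qquad \dot u=\kappa x\,[\theta f(x)-u].\tag{3}
$$

Its fast limit $\kappa\to\infty$ is

$$
\dot x=xQ(\theta f(x)).\tag{4}
$$

Its slow limit $\kappa\to0$, in the time $\kappa t$, is

$$
\dot u=x[u]\,\bigl(\theta f(x[u])-u\bigr),\qquad x[u]=\frac{e^{2u}}{\sum_se^{2u_s}}.\tag{5}
$$

Supplement C justifies these reductions for the long-time behavior considered here.

## III. Pattern selection

**Theorem.** *Under Assumptions 1–3, the initial state has the following property with probability tending to one along the sequence of graphs. For every $\delta>0$ and every sufficiently large $A$, there are $0<\kappa_-<\kappa_+$ such that, for each $\kappa\notin[\kappa_-,\kappa_+]$ and all sufficiently small $\varepsilon>0$ and $D/\alpha\ge0$, the dynamics (1) converge to a linearly stable fixed point $(\hat\mu,\hat Z)$. Moreover:*

*(i) If $\kappa>\kappa_+$, then $\hat\mu$ is within $\ell^1$ distance $\delta$ of the uniform distribution on a set of exactly $m$ vertices, and $|W-f(1/m)/f(x_*)|<\delta$.*

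*(ii) If $\kappa<\kappa_-$, then $\hat\mu$ is within $\ell^1$ distance $\delta$ of a point mass, and $|W-f(1)/f(x_*)|<\delta$.*

*When $D=0$, both limits are exact Nash equilibria.*

The thresholds may depend on the graph, the initial state and the parameters chosen before them. Part (i) holds on each sufficiently large graph of the sequence, for almost every admissible $\mu_0$ and every $Z_0$. Part (ii) holds for any connected graphs with $n\to\infty$ and every $\mu_0$.

For $f(x)=(x/K)^2/[1+(x/K)^{10}]$ with $K=0.072$, as in Ref. [3], the limiting outcomes are:

| Cue modulation | Aggregates | Efficiency $W$ |
|---|---|---|
| Fast | 15 | $0.966$ |
| Slow | 1 | $1.2\times10^{-9}$ |

The two outcomes arise in the same game, from the same initial state, with only $\alpha$ changed at fixed $D/\alpha$. As $K\to0$ with $1/x_*$ nonintegral, the two efficiencies tend to $1$ and $0$.

### A. Fast modulation equalizes the surviving aggregates

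At strong incentives, each occupied vertex acts as a trap. We show that traps disappear one at a time. Apart from local mergers, the lightest trap evaporates, and its agents walk randomly until other traps capture them.

We track this process through the energy $E_k\approx\langle x,Gx\rangle/g$ when $k$ traps remain. The electrical potentials of successive evaporations are orthogonal, and the lightest trap has mass at most $1/k$. Up to errors controlled in Supplement A, these facts give

$$
E_{k-1}-E_k\le\frac{1+E_{k-1}}{k^2},\qquad\text{hence}\qquad 1+E_k\le\prod_{l>k}\frac{l^2}{l^2-1}=1+\frac1k .
$$

On the other hand, $E_k\ge\sum_sx_s^2\ge1/k$ up to a small error. The bounds match, so the surviving masses are nearly equal. They cross $x_*$ together when $k$ falls from $m+1$ to $m$, and coarsening then stops.

### B. Slow modulation concentrates the population

Under Eq. (5), agents redistribute over the whole graph before the cue changes. The vertex with the highest cue attracts the most agents, and they raise its cue further. Its advantage becomes overwhelming before crowding is felt. By then the other vertices are so sparsely occupied that even an overcrowded aggregate is preferable to them. Supplement B makes this argument precise.

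## IV. Summary and Discussion

In the regime studied, memoryless agents that pursue their own rewards can nearly attain the social optimum. The same agents lose almost all of the benefit when their cue changes slowly. Slow modulation does give the more coherent pattern, as observed in Ref. [3], but coherence need not improve efficiency.

### A. Efficiency at the edge of stability

Put $\phi(x)=xe^{-2\theta f(x)}$. The linearization of Eq. (4) at an equilibrium is $-L_w\operatorname{diag}(\phi'(x_s))$, where $L_w$ is a weighted Laplacian [see Eq. (S7)]. It is unstable whenever $\sum_s\phi'(x_s)v_s^2<0$ for some zero-sum vector $v$. For large $\theta$, two aggregates of fixed sizes in $(0,x_*)$ provide such a vector.

Thus $m$ is the largest number of equal aggregates that can be stable in the fast, strong-incentive limit. The socially optimal density is also the stability threshold, and coarsening stops at the first equal division beyond it.

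### B. Scope of the result

The theorem gives no practical thresholds, and $g$ grows only logarithmically in our examples. It does not cover the simulations of Ref. [3], which use a small graph, moderate incentives, appreciable cue diffusion and an exactly uniform initial cue. The efficient pattern also forms slowly: each evaporation in Eq. (4) takes a time exponential in $\theta$.

Intermediate timescale ratios remain open. So do lattices of other dimensions, which do not satisfy Assumption 2 when seeded everywhere.

## References

1. R. M. Sibly, Anim. Behav. **31**, 947 (1983).
2. A. Pezzotta, M. Adorisio, and A. Celani, Phys. Rev. E **98**, 042401 (2018).
3. M. Kato and T. J. Kobayashi, arXiv:2611.24705.
4. A. Angiuli, J.-P. Fouque, and M. Laurière, arXiv:2006.13912.
5. A. Angiuli, J.-P. Fouque, M. Laurière, and M. Zhang, arXiv:2312.06659.
6. J. An, J. Lu, Y. Wu, and Y. Xiang, arXiv:2404.04357.
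7. S. Zeng, S. Bhatt, A. Koppel, and S. Ganesh, arXiv:2408.04780.
8. C. Mouzouni, arXiv:1709.02593.
9. D. Horstmann, K. J. Painter, and H. G. Othmer, J. Nonlinear Sci. **14**, 1 (2004).
10. S. Esedoḡlu and J. B. Greer, Commun. Pure Appl. Math. **62**, 57 (2009).
11. M. Helmers, B. Niethammer, and J. J. L. Velázquez, arXiv:1509.04917.
12. R. V. Kohn and F. Otto, Commun. Math. Phys. **229**, 375 (2002).
13. B. Derrida, C. Godrèche, and I. Yekutieli, Phys. Rev. A **44**, 6241 (1991).
14. P. Politi and C. Misbah, Phys. Rev. Lett. **92**, 090601 (2004).
15. H. Avron and C. Boutsidis, SIAM J. Matrix Anal. Appl. **34**, 1464 (2013).
16. H. K. Khalil, *Nonlinear Systems*, 3rd ed. (Prentice Hall, 2002), Chap. 11.

---

## Supplement A: Analysis of fast cue modulation

Assumptions 1 and 2 hold throughout this section. We first define an elimination process and prove that it equalizes masses. We then show that Eq. (4) follows this process from almost every admissible density, and finally treat the relaxation to equilibrium.

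### a. Equalization in the elimination process

Let $\xi$ be a probability vector with support $S$. We call the vertices of $S$ *traps*. We write $N[U]$ for a set $U$ together with its neighbors, and $\mathbf 1_y$ for the point mass at $y$. A *move* removes a trap $y$ and redistributes its mass $h=\xi_y$ as follows.

**Type I.** If $S$ contains adjacent vertices, choose an ordered edge $(y,z)$ within $S$ that maximizes $f(\xi_z)-f(\xi_y)$. Transfer all the mass of $y$ to $z$.

Otherwise $S$ is independent. Call a trap *linked* if it shares a neighbor with another trap. Choose $y$ to minimize the barrier

$$
B_\xi(y)=\begin{cases}f(\xi_y),&y\text{ linked},\\ 2f(\xi_y),&\text{otherwise}.\end{cases}
$$

**Type II.** If $y$ is linked, let $\nu$ be uniform on the neighbors that $y$ shares with other traps.

**Type III.** If $y$ is not linked, let $\psi$ equal a constant $R>0$ on $N[y]$, vanish on $N[S\setminus y]$, and be harmonic elsewhere. Choose $R$ so that $L\psi=\rho-\nu$, where $\rho$ and $\nu$ are probability vectors on $N[y]$ and $N[S\setminus y]$, respectively. Neither charges a trap.

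In types II and III, the mass $h\nu(v)$ is divided arbitrarily among the traps of $S\setminus y$ adjacent to $v$. A *partial move* transfers an amount $\sigma\in[0,h]$ by the same rule. A configuration is *reachable* if it has at least $m$ traps and results from an admissible density by a sequence of moves.

**Proposition 1 (Equalization).** *There is $C=C(f,\Delta,b_0,C_0)$ such that, for large $g$, every reachable configuration with $k$ traps satisfies*

$$
\sum_{s\in S}\left(\xi_s-\frac1k\right)^2\le Cg^{-1/2}.\tag{S1}
$$

*In particular, all masses are below $x_*$ if $k\ge m+1$. If $k=m+1$, no two traps are within distance two.*

The telescoping step below resembles the analysis of greedy removal in matrix subset selection [15].

*Proof.* Put $\|v\|^2=\langle v,Gv\rangle$ and $n_0=|\mathcal S_0|$. On $\mathcal S_0\times\mathcal S_0$, the kernel $G+b_0$ is nonnegative and has average at most $2b_0$. Hence $n_0\ge g/(2b_0)$ and $\|\mu_0\|^2\le2b_0C_0^2$.

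Write the sequence of configurations as $\xi^{n_0}=\mu_0,\xi^{n_0-1},\ldots,\xi^k$, with supports $S^l$. By induction along this sequence, we may assume that $\xi^l$ has all masses below $x_*$ for $l>k$.

*Step 1: the removed masses.* Let $h_l$ be the mass removed from $\xi^l$. All type I moves come first. During them, a vertex absorbs at most $\Delta$ neighbors, each no heavier than itself. Thus $h_l\le2^\Delta C_0/n_0$.

In type II, $f(h_l)\le2f(\min_{S^l}\xi^l)$. Since $f$ is comparable to $x^a$ on $[0,1]$, this gives $h_l\le C/l$. In type III, the removed trap is a lightest one. Therefore

$$
h_l\le C/l\ \text{ in every move},\qquad h_l\le1/l\ \text{ in type III}.\tag{S2}
$$

*Step 2: transfers near traps.* A type III move consists of a transfer from $y$ to its neighbors according to $\rho$, the change $-hL\psi$, and a transfer from $\nu$ to adjacent traps. Moves of types I and II consist entirely of transfers along edges incident to traps. Consequently,

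$$
\xi^k=\mu_0-L\Phi^k+r^k .
$$

Here $\Phi^k$ is the sum of $h_l\psi_l$ over the type III moves so far, and $r^k$ is the net inflow of an edge flow $j$ that collects all the other transfers.

Let $\bar\xi_s$ be the mass of $s$ at its removal, or its current mass if it survives. Assign each single-edge transfer to the trap it leaves, if there is one, and otherwise to the trap it enters. The total assigned to $s$ is at most $2\bar\xi_s$. Since each edge has two endpoints, Thomson's principle and Eq. (S2) give

$$
\|r^k\|^2\le\sum_ej(e)^2\le8\sum_s\bar\xi_s^{\,2}\le8\Bigl(1+\sum_lC^2/l^2\Bigr).
$$

Define $E_k=\|L\Phi^k\|^2/g=\langle\Phi^k,L\Phi^k\rangle/g$. The norms $\|\xi^k\|$ and $\|L\Phi^k\|$ differ by a bounded amount, and $\|\xi^k\|\le\sqrt g$ by convexity. Hence

$$
\bigl|\,\|\xi^k\|^2/g-E_k\bigr|\le Cg^{-1/2}.\tag{S3}
$$

The same bound holds at every earlier stage.

*Step 3: orthogonality.* Moves of types I and II leave $E_l$ unchanged. Consider a type III move from $\xi^l$. Every earlier potential vanishes on $N[S^l]$, and this set supports $L\psi_l$. Thus $\langle\Phi^l,L\psi_l\rangle=0$. Since $\langle\psi_l,L\psi_l\rangle=R$, we get

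$$
E_{l-1}-E_l=h_l^2R/g .
$$

The Cauchy–Schwarz inequality gives $R=\langle\psi_l,\mathbf 1_y-\xi^{l-1}\rangle\le\sqrt R\,\|\mathbf 1_y-\xi^{l-1}\|$. Therefore

$$
R\le g+2b_0+\|\xi^{l-1}\|^2\le g(1+\omega+E_{l-1}),\qquad\omega=Cg^{-1/2}.
$$

By Eq. (S2), every move satisfies $(1-l^{-2})(1+\omega+E_{l-1})\le1+\omega+E_l$. Starting from $E_{n_0}=0$, we obtain

$$
1+\omega+E_k\le(1+\omega)\prod_{l>k}\frac{l^2}{l^2-1}=(1+\omega)\Bigl(1+\frac1k\Bigr).
$$

With Eq. (S3), this yields $\|\xi^k\|^2/g\le1/k+Cg^{-1/2}$.

*Step 4: the lower bound.* Nonnegativity of $G+b_0$ gives

$$
\|\xi^k\|^2+b_0\ge g\sum_s(\xi^k_s)^2=\frac gk+g\sum_{s\in S^k}\Bigl(\xi_s^k-\frac1k\Bigr)^2,
$$

which proves Eq. (S1). If traps $s,s'$ are within distance two, then $\|\mathbf 1_s-\mathbf 1_{s'}\|^2\le2$, so $G(s,s')\ge g-1$. The lower bound then gains the term $2(g-1)\xi^k_s\xi^k_{s'}$. For $k=m+1$ and large $g$, this contradicts Step 3. ∎

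### b. Derivation of the elimination process from the dynamics

We now fix a graph with sufficiently large $g$. Constants may depend on this graph, except in bounds written as $Cg^{-1/4}$, and $o(1)$ refers to $\theta\to\infty$.

Put $w_s=e^{\theta f(x_s)}$. A solution of Eq. (4) is the law of an agent that jumps from $s$ to a neighbor $s'$ at the time-dependent rate $w_{s'}/w_s$. Given a trap set $S$, let $M=\sum_{s\notin S}x_s$.

**Lemma 1 (Depletion outside traps).** *Let $S$ be a nonempty independent set, let $c>0$, and put $t_0=e^{c\theta/2}$. Suppose that $M(0)=o(1)$ and that $f(x_z)\ge c$ for all $z\in S$ during $[0,T]$, where $T$ may depend on $\theta$. Then $x(t)-x(0)=o(1)$ uniformly for $t\le\min(t_0,T)$. For large $\theta$, also $M\le e^{-c\theta/2}$ on $[t_0,T]$.*

*Proof.* Choose $\eta>0$ with $f\le c/(8n)$ on $[0,\eta]$, and put $\Lambda=e^{c\theta/(8n)}$. While $M\le\eta$, rates between vertices outside $S$ lie in $[1/\Lambda,\Lambda]$. Rates into $S$ are at least $1$, and rates out of $S$ are at most $\Lambda e^{-c\theta}$.

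For an agent outside $S$, the next jump occurs within time $1/(n\Lambda)$ and brings it closer to $S$ with probability at least a constant times $\Lambda^{-2}$. It therefore enters $S$ within time $1/\Lambda$ with probability at least $c'\Lambda^{-2n}=c'e^{-c\theta/4}$. At most $\Delta e^{-c\theta}$ of mass leaves $S$ in that time. Thus

$$
M(t+1/\Lambda)\le(1-c'e^{-c\theta/4})M(t)+\Delta e^{-c\theta}.
$$

Iteration gives $M(t)\le M(0)\exp(-c'e^{-c\theta/4}\lfloor t\rfloor)+O(e^{-3c\theta/4})$. Hence $M$ remains $o(1)$, never reaches $\eta$, and obeys the stated bound after $t_0$. The mass leaving $S$ before $t_0$ is at most $\Delta\Lambda e^{-c\theta}t_0=o(1)$, which proves the first claim. ∎

Call $\xi$ *generic* if the ordered edge or the vertex selected by the move is unique. For types II and III, define a convex function on $\mathbb R^{S\setminus y}$ by

$$
H(X)=\sum_{v:\,\nu(v)>0}\nu(v)\max_{z\in S\setminus y,\ z\sim v}X_z .
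$$

It depends only on $S$ and $y$. Such a move is *regular* if its result is $X(h)$ for a Lipschitz path with

$$
X(0)=\xi|_{S\setminus y},\qquad X'(\sigma)\in\partial H(X(\sigma))\quad\text{a.e.}\tag{S4}
$$

This means that mass arriving at $v$ goes to the currently heaviest adjacent traps. All type I moves are called regular.

**Proposition 2 (One move).** *Let $\xi$ be reachable and generic, with $k\ge m+1$ traps. Let $x^\theta$ solve Eq. (4), with $x^\theta(0)\to\xi$ along a sequence $\theta\to\infty$. Along a subsequence, there are times $t_\theta$ such that $x^\theta(t_\theta)$ converges to the result of a move from $\xi$. If $k\ge m+2$, this move is regular.*

*Proof.* Let $y$ be the selected trap, and fix $\zeta\in(0,h)$.

*Step 1: the selected move keeps its priority.* We claim that for some $c_1>0$ the following holds after every partial move.

- In type I, the reward difference along $(y,z)$ exceeds zero, and that along every other ordered edge in $S$, by at least $2c_1$.
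- In types II and III, every other barrier exceeds that of $y$ by at least $2c_1$. Links are always determined by the original set $S$.

Suppose $k\ge m+2$. Any partial move can be completed, so Proposition 1 keeps all masses below $x_*$. In type I, the difference along $(y,z)$ increases at least as much as any other difference. In types II and III, the barrier of $y$ decreases and no other barrier does. Genericity then gives the claim.

Suppose $k=m+1$. By Proposition 1, the move is of type III and no traps share a neighbor. The partial moves therefore form a line segment. By Eq. (S1) at its endpoints, this segment is within $Cg^{-1/4}$ of the one on which $y$ has mass $x=(1-\tau)/(m+1)$ and all other traps have mass $(1-x)/m$, where $\tau=\sigma/h$.

Choose a small $\tau_0>0$ depending only on $f$. For $\tau\le\tau_0$, all masses are below $x_*$ and the preceding argument applies. For $\tau\ge\tau_0$, inequality (2) holds with a uniform margin, which gives the claim when $g$ is large.

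*Step 2: type I.* Choose $\eta>0$ with $f\le c_1/2$ on $[0,\eta]$. Stop the solution when $x_y=\zeta$, when $M=\eta$, or when the margin in Step 1 falls to $c_1$. Until then, every other jump from a trap has rate at most $e^{-c_1\theta/2}$ times the rate from $y$ to $z$.

Let $\sigma$ be the cumulative flux from $y$ to $z$. Since $x_y\ge\zeta$, the other jumps from traps carry mass $o(1)\sigma$. The vertices outside $S$ supply at most $M(0)+o(1)\sigma$. Hence

$$
x=\xi+\sigma(\mathbf 1_z-\mathbf 1_y)+o(1)(1+\sigma).
$$

It follows that $\sigma$ is bounded and the stopping time is finite. By Step 1, the solution stops at $x_y=\zeta$ for large $\theta$.

*Step 3: types II and III.* Stop at the first time $T$ at which $x_y=\zeta$ or $\min_{z\ne y}B_x(z)-B_x(y)=c_1$. Lemma 1 applies with $c=\frac12\min_{[\zeta,1]}f$ and shows that $T>t_0$.

During $[t_0,T]$, we have $w=1+o(1)$ outside $S$. Over any window of length $\theta^2$ in this interval, trap masses change by an exponentially small amount. Each $w_z$ is therefore constant over the window, up to a factor $1+o(1)$.

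Consider the excursions of an agent outside $S$. Their durations and numbers of jumps have exponential tails, uniformly in $\theta$. An excursion lasts longer than $\theta^2$ with probability $O(e^{-c'\theta^2})$, which is negligible compared with every $e^{-\theta B_x(z)}$. We may thus compute its outcome with the weights frozen at its start.

An agent leaves a trap $z$ for each neighbor at rate $(1+o(1))/w_z$. If $z$ is not linked, its second jump returns it to $z$ except with probability $O(1/w_z)$. The flux of excursions from $z$ to other traps is consequently $O(e^{-\theta B_x(z)})$. For $z\ne y$, this is $o(e^{-\theta B_x(y)})$.

We now compute the flux from $y$.

In type II, every trap $z$ sharing a neighbor with $y$ has $w_z/w_y\ge e^{c_1\theta}$. With probability $1-o(1)$, an agent leaving $y$ for a shared neighbor passes to another trap, whereas one leaving for any other neighbor returns.

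In type III, the second jump crosses each edge out of $N[y]$ with flux $(1+o(1))x_y/w_y^2$. A second jump within $N[y]$, or a later entry into $N[y]$, is followed by a return to $y$ with probability $1-o(1)$. Outside $N[S]$, the path converges in law to simple random walk. On reaching $N[S\setminus y]$, the agent enters an adjacent trap with probability $1-o(1)$.

For $v\in N[S\setminus y]$, let $q_v(s)$ be the probability that simple random walk from $s$ first hits $N[S]$ at $v$. Summing over the edges out of $N[y]$ gives

$$
\sum_{\substack{s\in N[y],\ s'\notin N[y]\\ s\sim s'}}q_v(s')=-\frac{\langle\psi,Lq_v\rangle}{R}=-\frac{\langle L\psi,q_v\rangle}{R}=\frac{\nu(v)}R .
$$

In both types, the flux of excursions from $y$ to $z$ is therefore

$$
c_y\,x_ye^{-\theta B_x(y)}\,[\chi_z+o(1)],\qquad
\chi_z=\sum_{v\sim z}\nu(v)\frac{w_z}{\sum_{z'\in S\setminus y,\ z'\sim v}w_{z'}}.\tag{S5}
$$

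Here $c_y$ is the number of shared neighbors in type II, and $c_y=1/R$ in type III.

Put $\sigma(t)=\int_{t_0}^tc_yx_ye^{-\theta B_x(y)}\,dt'$. Excursions already under way at $t_0$, or begun within the last $\theta^2$ units of time, carry mass $o(1)$. Thus, uniformly on $[t_0,T]$,

$$
x_y=h-\sigma+o(1)(1+\sigma),\qquad x_z=\xi_z+\int_0^\sigma\chi_z\,d\sigma'+o(1)(1+\sigma).\tag{S6}
$$

Again $\sigma$ is bounded and $T$ is finite. The state stays within $o(1)$ of a partial move, so Step 1 forces $x_y(T)=\zeta$.

*Step 4: passage to the limit.* Let $\zeta\to0$ along a diagonal subsequence. This completes the proof for type I.

For types II and III, pass to a further subsequence along which the fractions in Eq. (S5) converge weak-$*$ as functions of $\sigma$. The paths (S6) then converge to a path that completes a move. If $k\ge m+2$, then $f$ is strictly increasing over the range of masses involved. Wherever $z$ is not a heaviest neighbor of $v$ along the limiting path, its fraction tends to zero. This gives Eq. (S4). ∎

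### c. Absence of ties

**Proposition 3 (Genericity).** *For almost every admissible $\mu_0$, every configuration with at least $m+1$ traps that is obtained by regular moves is generic.*

*Proof.* Call a reachable configuration *bad* if some sequence of regular moves, possibly empty, leads to a nongeneric configuration with at least $m+1$ traps. We show by induction on $k\ge m+1$ that the bad configurations on each support $S$ of size $k$ form a null set in the simplex over $S$.

A tie is one of finitely many equations $\sum_sc_sf(\xi_s)=0$ whose coefficients take both signs. Since $f'(\xi_s)>0$, the gradient of the left side is not normal to the simplex. The nongeneric configurations therefore form a null set. This also settles the case $k=m+1$.

Now take regular moves $\xi\to\xi'$ and $\tilde\xi\to\tilde\xi'$ with the same $S$ and $y$, and in type I the same $z$. Let $h$ and $\tilde h$ be the removed masses. In the Euclidean norm,

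$$
|\xi-\tilde\xi|\le|\xi'-\tilde\xi'|+2|h-\tilde h| .
$$

This is immediate in type I. In the other types, monotonicity of $\partial H$ shows that $|X(h-\sigma)-\tilde X(\tilde h-\sigma)|$ is nonincreasing for $\sigma\le\min(h,\tilde h)$. The remaining part of the longer path has speed at most one, which gives the bound.

Thus $\xi$ is a Lipschitz function of $(\xi',h)$, and both lie in spaces of dimension $k-1$. By induction, the pairs with $\xi'$ bad form a null set, so their image is null. There are finitely many choices of $y$ and $z$. ∎

### d. Convergence to equal aggregates

**Proposition 4 (Selection in the fast limit).** *Let $g$ be large. For almost every admissible $\mu_0$ and all sufficiently large $\theta$, the solution of Eq. (4) converges to a linearly stable equilibrium. Its distance from the set of uniform distributions on $m$ vertices tends to zero as $\theta\to\infty$.*

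*Proof.* It suffices to prove the conclusion along a subsequence of any sequence $\theta\to\infty$. Apply Propositions 2 and 3 repeatedly, shifting the time origin after each move. We may then assume that $x(0)\to\xi$, where $\xi$ has an independent support $S$ of size $m$, with masses within $Cg^{-1/4}$ of $1/m$.

With $\phi(x)=xe^{-2\theta f(x)}$, Eq. (4) reads

$$
\dot x_s=\sum_{s'\sim s}w_sw_{s'}\,[\phi(x_{s'})-\phi(x_s)].\tag{S7}
$$

We have $\phi'>0$ on $I_0=[0,(4\theta\|f'\|_\infty)^{-1}]$ and on $I_1=[x_*,1]$. Let $\mathcal R$ be the set of densities with entries in $I_1$ on $S$ and in $I_0$ elsewhere.

The function $\phi$ is exponentially small on $I_1$, whereas on $I_0$ it rises from zero to a value of order $1/\theta$. By the intermediate value theorem, $\mathcal R$ contains a density $\hat x$ that is constant on $S$, constant off $S$, and has $\phi(\hat x_s)$ independent of $s$. By monotonicity, it is the only density in $\mathcal R$ with constant $\phi$. It tends to the uniform distribution on $S$.

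Apply Lemma 1 with $c=f(1)$, up to the first time a trap mass reaches $x_*$. At time $t_0$ the state is $\xi+o(1)$, and from then until that first time it lies in $\mathcal R$.

In $\mathcal R$, the sign $\iota_s$ of $x_s-\hat x_s$ is also the sign of $\phi(x_s)-\phi(\hat x_s)$. Hence, for almost every time,

$$
\frac d{dt}\|x-\hat x\|_1=-\sum_{\{s,s'\}:\,s\sim s'}w_sw_{s'}(\iota_s-\iota_{s'})[\phi(x_s)-\phi(x_{s'})]\le0 .
$$

For large $g$ and $\theta$, this distance is less than $(1/m-x_*)/2$ at time $t_0$. No trap can then reach $x_*$, and the solution remains in $\mathcal R$ forever.

The function $\sum_s\int_0^{x_s}\phi$ has time derivative $-\sum w_sw_{s'}[\phi(x_s)-\phi(x_{s'})]^2$, where the sum runs over edges. LaSalle's principle gives $x(t)\to\hat x$.

Finally, the linearization at $\hat x$ is $-L_w\operatorname{diag}(\phi'(\hat x_s))$, where $L_w$ is the Laplacian with conductances $w_sw_{s'}$. On zero-sum vectors, it has the strict Lyapunov function $\sum_s\phi'(\hat x_s)v_s^2$. ∎

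## Supplement B: Analysis of slow cue modulation

Equation (5) depends on the graph only through $n$.

**Proposition 5 (Selection in the slow limit).** *Let $f$ satisfy Assumption 1, and let $u(0)=\gamma Z_0$ with $Z_0$ as in Assumption 3. With probability $1-O(n^{-1/4})$, the solution of Eq. (5) converges for all large $\theta$ to a linearly stable equilibrium $\hat u$, and $x[\hat u]$ tends to a point mass as $\theta\to\infty$.*

*Proof.* Label the vertices so that $u_1\ge u_2\ge\cdots\ge0$ initially. Symmetry and uniqueness of solutions preserve this order, and $f\ge0$ preserves nonnegativity. Write $x=x[u]$ and $d=2(u_1-u_2)=\ln(x_1/x_2)$.

Given the other initial values, any one value exceeds their maximum by an amount in $[0,n^{-5/4}]$ with probability $O(n^{-5/4})$. A union bound gives $d(0)\ge n^{-5/4}$ with probability $1-O(n^{-1/4})$. We work on this event. Boundedness of the initial cue also gives $x_1(0)\le C/n$.

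*Step 1: amplification.* In the time $\theta t$, solutions converge on bounded intervals, as $\theta\to\infty$, to the solution of

$$
\dot u_s=P(x_s),\qquad P(x)=xf(x).
$$

We show that $d\to\infty$ for this equation when $n$ is large. Since $xf'(x)/f(x)\to a\ge1$ as $x\to0$, there is $c_0\in(0,1)$ such that $P(x)/x^{3/2}$ increases on $(0,c_0]$. While $x_1\le c_0$,

$$
\dot d\ge2\dot u_1(1-e^{-3d/2}).
$$

Integrating, and using that every $u_s$ increases, we obtain

$$
e^{3d/2}-1\ge\tfrac32d(0)\,e^{3(u_1-u_1(0))}\ge\tfrac32d(0)\left(\frac{x_1}{x_1(0)}\right)^{3/2}.
$$

Since $x_1\ge1/n$, the rate $\dot u_1$ is bounded away from zero. If $x_1$ never reached $c_0$, the first inequality would force $d\to\infty$ and $x_1\to1$, a contradiction. When $x_1$ reaches $c_0$, we have $e^{3d/2}\ge cn^{1/4}$, with $c>0$ independent of $n$.

Let $P_0=\min_{[c_0,1]}P>0$, and choose $c_1>0$ with $P\le P_0/2$ on $[0,c_1]$. For large $n$, the solution has now entered the region where $x_1\ge c_0$ and $e^{-d}\le c_1$. In this region, $\dot u_1-\dot u_s\ge P_0/2$ for every $s\ne1$. Both $x_1$ and $d$ increase, so the region is invariant and $d\to\infty$.

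*Step 2: persistence.* Return to Eq. (5) and put $f_1=f(1)$. Choose $d_*$, independent of $\theta$, so that $d\ge d_*$ implies

$$
x_1\ge\tfrac12,\qquad f(x_1)\ge\tfrac34f_1,\qquad f(x_s)\le\tfrac18f_1\quad(s\ne1).
$$

By Step 1, for large $\theta$ the solution reaches a state with $d>d_*$ and with $u$ bounded independently of $\theta$. From then on, $u_s\le\theta f_1/8$ for $s\ne1$ as long as $d\ge d_*$.

At a first return to $d=d_*$, we would have $u_1\le\theta f_1/4$. This would give $\dot u_1\ge\theta f_1/4>\dot u_2$, which is impossible at such a return. Thus $d>d_*$ forever, and $\liminf_{t\to\infty}u_1\ge3\theta f_1/4$. The solution eventually stays in the closed convex set

$$
\Omega=\{u:\ u_1-u_s\ge\theta f_1/2\ \text{ for all }s\ne1\}.
$$

*Step 3: convergence.* On $\Omega$, we have $x_s\le e^{-\theta f_1}$ for $s\ne1$. For large $\theta$, the map $\Gamma(u)=\theta f(x[u])$ sends $\Omega$ into itself. Since $\sum_{s'}|\partial x_s/\partial u_{s'}|=4x_s(1-x_s)$, its Lipschitz constant in the maximum norm is at most

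$$
4n\theta\|f'\|_\infty e^{-\theta f_1}\le\tfrac12 .
$$

Let $\hat u$ be its fixed point. The solution $u$ is bounded, so $\min_sx_s$ is bounded away from zero. The equation $\dot u=x(\Gamma(u)-u)$ then gives exponential decay of $\|u-\hat u\|_\infty$. Its Jacobian at $\hat u$ is strictly diagonally dominant with negative diagonal, which proves linear stability. ∎

## Supplement C: The original dynamics and the examples

### a. Transfer from the limiting equations

We use the standard composite Lyapunov argument for singular perturbations [16].

**Proposition 6 (Transfer).** *Fix the graph, $\theta$ and the initial state. Suppose that the solution of Eq. (4), respectively Eq. (5), converges to a linearly stable equilibrium with density $\hat x$. For all sufficiently large, respectively small, $\kappa$, and then all sufficiently small $\varepsilon$ and $D/\alpha$, Eq. (1) converges to a linearly stable fixed point. As $\varepsilon,D/\alpha\to0$,*

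$$
\hat\mu\to\hat x,\qquad W\to\frac{\sum_s\hat x_sf(\hat x_s)}{f(x_*)}.
$$

*If $D=0$, the fixed point is a Nash equilibrium.*

*Proof.* Irreducibility gives $\hat x>0$. In Eq. (3), $u$ stays in a bounded set independent of $\kappa$, so the jump rates are bounded above and away from zero. Consequently, all transition probabilities over a time $t_1>0$ are at least some $c(t_1)>0$. It follows that $x_s(t)\ge c(t_1)$ for $t\ge t_1$, and that the chain contracts zero-sum vectors exponentially.

In the fast case, put $v=u-\theta f(x)$. Then

$$
\dot v=-\kappa xv-\theta f'(x)\dot x .
$$

In the slow case, put $v=x-x[u]$. In the time $\tau=\kappa t$,

$$
\frac{dv}{d\tau}=\kappa^{-1}vQ(u)-\frac{d}{d\tau}x[u].
$$

In each case $v$ is bounded, and it tends to zero at every positive time in the relevant limit of $\kappa$. By Gronwall's inequality, the slower variable converges on bounded intervals to the solution of its limiting equation. The solution of Eq. (3) therefore enters any prescribed neighborhood of $(\hat x,\theta f(\hat x))$.

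Let $z$ be the deviation of the slower variable from equilibrium, and let $V_0(z)$ be a quadratic Lyapunov function for the linearized limiting equation. Define $V$ by adding $\sum_sv_s^2$ to $V_0$ in the fast case, and $\sum_sv_s^2/\hat x_s$ in the slow case. In a neighborhood independent of $\kappa$,

$$
\dot V\le-c|z|^2+C|z||v|+(C-c\lambda)|v|^2,
$$

where $\lambda=\kappa$ or $1/\kappa$, respectively. In the slow case, this uses that $Q(\hat u)$ is reversible with respect to $\hat x$ and has a spectral gap. For large $\lambda$, the right side is negative definite. Hence the solution of Eq. (3) converges, and its limit is linearly stable.

Fix such a $\kappa$, and let $F$ be the vector field of Eq. (3). In the variables $(x,u)$, the update (1) is

$$
\mathrm{id}+\varepsilon\,[F+O(\varepsilon+D/\alpha)],
$$

with the error measured in $C^1$ on bounded sets. The implicit function theorem gives a fixed point that tends to the equilibrium of $F$. In the norm of a quadratic Lyapunov function for $F$, the update is a $(1-c\varepsilon)$-contraction on a ball of fixed radius around this point. Convergence of Euler's method on bounded time intervals brings the orbit into the ball.

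The control cost per step is $O(\varepsilon)$ at the fixed point, which gives the limit of $W$. If $D=0$, positivity of $\hat\mu$ implies

$$
\hat Z=\beta Af(\hat\mu)+\ln(pe^{\gamma\hat Z}).
$$

This is the Bellman optimality equation for $\hat Z/\beta$, whose unique solution yields the optimal policy $\pi[\hat Z]$ [3]. Since $\hat\mu\pi[\hat Z]=\hat\mu$, the pair is a Nash equilibrium. ∎

Propositions 4, 5 and 6 together prove the Theorem.

### b. Verification of the assumptions

*Periodic lattices.* On $(\mathbb Z/\ell\mathbb Z)^2$, the eigenvalues of $L$ satisfy $16|k|^2\le n\lambda_k\le4\pi^2|k|^2$ for integer vectors $k\in(-\ell/2,\ell/2]^2$. The diagonal of $G$ is constant and equals $\sum_{k\ne0}(n\lambda_k)^{-1}$, which diverges with $\ell$. Splitting the integral $G(s,s')=\int_0^\infty[e^{-tL}(s,s')-1/n]\,dt$ at $t=n$ gives

$$
G(s,s')\ge-1-\sum_{k\ne0}\frac{e^{-n\lambda_k}}{n\lambda_k}\ge-2 .
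$$

The average of $G$ is zero, so Assumption 2 holds.

*Trees.* Take a root with three identical complete binary branches. Let $\tilde G(s,s')$ be the depth of the last common ancestor of $s$ and $s'$. This is the Green function grounded at the root, so $G=\Pi\tilde G\Pi$, where $\Pi$ is the orthogonal projection onto zero-sum vectors.

A subtree rooted at depth $j$ contains a fraction at most $2^{-j}$ of the vertices, and likewise of the leaves. The average of $\tilde G(s,\cdot)$ over either set is therefore at most $1$, and $|G-\tilde G|\le2$. By symmetry, $G(s,s)$ is the same at all leaves. Assumption 2 holds with $b_0=3$ as the depth increases.

*Rewards.* Let $f(x)=(x/K)^a/[1+(x/K)^b]$ with $1\le a<b$, so that $x_*=K[a/(b-a)]^{1/b}$. Suppose that $1/x_*$ is not an integer and that $m=\lfloor1/x_*\rfloor\ge2$ satisfies $be^{b/m}<am^2$. Only Eq. (2) needs checking. We have

$$
\frac{f(x_*)}{f(x_*e^r)}=q(r)=\frac{(b-a)e^{-ar}+ae^{(b-a)r}}b,\qquad q(0)=1,\quad q'(0)=0 .
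$$

With $c=a(b-a)/b$, we have $q''\ge ca$ for $r\le0$, and $q''\le cbe^{b/m}$ for $0\le r\le1/m$.

Equation (2) is immediate if $x=0$ or $(1-x)/m\le x_*$. Otherwise, write $x=x_*(1-z)$. Since $1<(m+1)x_*$, we have $x_*<(1-x)/m<x_*(1+z/m)$. Let $r_+$ and $r_-$ be the values of $r$ corresponding to $(1-x)/m$ and $x$. Then $0<r_+<z/m$ and $r_-\le-z$, so

$$
q(r_+)-1\le\frac{cbe^{b/m}z^2}{2m^2}<\frac{caz^2}2\le q(r_-)-1 .
$$

This proves Eq. (2). For $a=2$, $b=10$ and $K=0.072$, we have $1/x_*\approx15.95$ and $m=15$, and the required inequality is $10e^{2/3}<450$.
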